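\documentclass[letterpaper,10pt]{article}
\usepackage[left=3cm,right=3cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}

\newcommand{\M}{\mathcal{M}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\nom}{\mathrm{nom}}
\newcommand{\str}{\mathrm{str}}
\newcommand{\crit}{\mathrm{crit}}
\newcommand{\dee}{\mathrm{d}}

\title{\LARGE\bf Limits of Terminal Sets in Epidemic Model Predictive Control\\ under Reinfection and Births}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how far the terminal sets that Sauerteig et al.\ use for model predictive control (MPC) of the SEIR model extend to reinfection and births.
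Without these effects, the maximal robust positively invariant set (MRPI) contains infected states for every infection cap.
With them, it does so if and only if the uncontrolled outbreak in a fully susceptible population already respects the cap.
This holds whenever the disease can invade, the strictest measures suppress it, and immunity lasts on average at least as long as latency.
For an arbitrary nontrivial control range, we compute the limit of the critical cap as the rate~$\kappa$ at which susceptibles are replenished tends to zero, and show that it is positive.
Finally, if the strictest measures suppress the disease and the cap is small, we exhibit states of the original terminal set from which every terminal set that allows restrictions to be lifted for good requires a prediction horizon of at least $(\tau+o(1))/\kappa$.
The constant $\tau>0$ is explicit and optimal.
\end{abstract}

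\section{Introduction}
A plan for managing an epidemic has to say when the restrictions may end.
Under a hard infection cap, \emph{set-based methods} answer this question in terms of the state.
The \emph{admissible set} consists of the states from which some input maintains the cap, and the \emph{maximal robust positively invariant set} (MRPI) of those from which every input does.
Both sets are described in~\cite{EALS} for a vector-borne disease and in~\cite{ELS} for the SIR and SEIR models.
See also~\cite{AFG} for the SIR model and~\cite{AFGLL} for viability in models with demography.

Sauerteig et al.~\cite{SEWRWS} combine these sets with model predictive control (MPC).
They give an explicit subset of the MRPI of the SEIR model, use it as a terminal set, and bound the horizon needed to reach it.
Their arguments rely on the decrease of the susceptible fraction, and they leave reinfection and births open.
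The follow-up paper~\cite{ESSW} dispenses with terminal ingredients, again for the SEIR model.

Replenishment of susceptibles is known to interact badly with changes in transmission.
Temporary control of an endemic disease can cause large outbreaks after its release~\cite{HOL}, and small periodic changes can be amplified by resonance~\cite{DPLE}.
The paper~\cite{GHH} relates the capacity needed to reach herd immunity under waning immunity to the endemic level.
Closest to our method is~\cite{JKPS}, which describes uncontrolled SIR and SIRS epidemics with slow replenishment by composing the final size map with an entry--exit map.
We take this composition from there.
These works do not determine the worst case over all inputs and all times, which is what the MRPI requires.

In this paper, we add loss of immunity and births, with total rate~$\kappa$, to the model of~\cite{SEWRWS}.
We study the \emph{critical cap} below which the MRPI contains no infected state.
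It is zero for $\kappa=0$.
We first compute it exactly for fixed $\kappa>0$ (Proposition~\ref{prop:exact}), under the assumption of~\cite{SEWRWS} that the strictest measures suppress the disease, and provided that the disease can invade and immunity lasts at least as long as latency.
It then equals the peak of the uncontrolled outbreak in a fully susceptible population.
Thus, a robust terminal set containing infected states exists only if that outbreak needs no control.
For every nontrivial control range we then find the limit of the critical cap as $\kappa\to0$ (Proposition~\ref{prop:limit}), which is positive however weak the measures are.
One may give up robustness and ask only that the terminal set be safe without restrictions.
Under the same suppression assumption, we show that the best such set can require a horizon of order~$1/\kappa$, and we determine the constant (Proposition~\ref{prop:horizon}).

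Section~\ref{sec:model} introduces the model and analyses single waves and the troughs between them.
Section~\ref{sec:mpc} contains the three results.
In Section~\ref{sec:numerics}, we evaluate them for the parameters of~\cite{SEWRWS}.

We write $y_+:=\max\{y,0\}$.
The limit $\kappa\to0$ is always taken over $\kappa>0$, with no restriction on how $\kappa$ is split between loss of immunity and births.

\section{The SEIRS model}\label{sec:model}
In this section, we define the critical cap and collect the estimates needed to compute it.

\subsection{System dynamics and constraints}
Let $\eta^{-1}>0$ be the latency time, $\omega\ge0$ the rate of loss of immunity, $\mu\ge0$ the rate of births and natural deaths, and $\kappa:=\omega+\mu$.
We consider
\begin{equation}\label{eq:model}
\dot S=-\beta SI+\rho,\qquad
\dot E=\beta SI-(\eta+\mu)E,\qquad
\dot I=\eta E-(\gamma+\mu)I,
\end{equation}
where
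\[
Y:=E+I,\qquad R:=1-S-Y,\qquad \rho:=\omega R+\mu(1-S)=\kappa(1-S)-\omega Y .
\]
For $\kappa=0$ this is the model of~\cite{SEWRWS}.
The state $x=(S,E,I)$ evolves in the positively invariant set $\Pi:=\{x\in[0,1]^3\mid S+E+I\le1\}$, on which $0\le\rho\le\kappa(1-S)$ and
\begin{equation}\label{eq:Y}
\dot Y=(\beta S-\gamma)I-\mu Y,\qquad \dot R=\gamma I-\kappa R .
\end{equation}
A state is \emph{infected} if $Y>0$.
From such a state, $I(t)>0$ for all $t>0$.
The set of the other states is denoted by~$\mathcal E$.

The input $u=(\beta,\gamma)$ belongs to the set $\U$ of measurable functions with values in $[\beta_{\min},\beta_\nom]\times[\gamma_\nom,\gamma_{\max}]\subset(0,\infty)^2$.
The state constraint is $I\le I_{\max}$ with $I_{\max}\in(0,1)$.
The nominal and the strictest input, and their thresholds, are
\[
u_\nom:=(\beta_\nom,\gamma_\nom),\quad u_\str:=(\beta_{\min},\gamma_{\max}),\quad
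\bar S:=\frac{\gamma_\nom}{\beta_\nom},\quad \hat S:=\frac{\gamma_{\max}}{\beta_{\min}} .
\]
Throughout, we suppose that $\bar S<1$ and $u_\str\ne u_\nom$, so that $\hat S>\bar S$.
The following condition is part of Assumption~1 in~\cite{SEWRWS}.
It is imposed only where stated.

\begin{assumption}\label{ass}
The strictest measures suppress the disease: $\beta_{\min}\le\gamma_{\max}$, i.e., $\hat S\ge1$.
\end{assumption}

By Gronwall's inequality, the solution $x(t;x_0,u)$ is Lipschitz in $(x_0,\omega,\mu)$ for $\kappa\le1$, uniformly in $u\in\U$ and in~$t$ from a bounded interval.
We refer to this as \emph{continuous dependence}.

\subsection{Safe sets and the critical cap}
For $x\in\Pi$, the worst-case peak and the nominal peak are
\[
W(x):=\sup_{u\in\U}\,\sup_{t\ge0}I(t;x,u),\qquad W_\nom(x):=\sup_{t\ge0}I(t;x,u_\nom).
\]

\begin{definition}
The \emph{MRPI} is $\M:=\{x\in\Pi\mid W(x)\le I_{\max}\}$, and the \emph{nominally safe set} is $\N:=\{x\in\Pi\mid W_\nom(x)\le I_{\max}\}$.
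The \emph{critical cap} is
\[
I_\crit:=\inf\{W(x)\mid x\in\Pi\setminus\mathcal E\}.
\]
\end{definition}

These objects depend on $(\omega,\mu)$.
We have $\mathcal E\subseteq\M\subseteq\N$.
Moreover, $\M=\mathcal E$ if $I_{\max}<I_\crit$, and $\M\neq\mathcal E$ if $I_{\max}>I_\crit$.
For $\kappa=0$, Lemma~2 of~\cite{SEWRWS} states that the terminal set
\[
\mathbb X_f=\{x\in\Pi\mid S\le\bar S,\ I\le I_{\max},\ E\le\gamma_\nom I_{\max}/\eta\}\cup\mathcal E
\]
lies in~$\M$ for every cap.
Hence, $I_\crit=0$ in that case.

For $v=(\beta_v,\gamma_v)\in\{u_\nom,u_\str\}$ and $s\in[0,1]$, let $\lambda_v(s)$ be the larger root of
\begin{equation}\label{eq:lambda}
(\lambda+\eta)(\lambda+\gamma_v)=\eta\beta_v s .
\end{equation}
This function is strictly increasing and concave, has the sign of $s-\gamma_v/\beta_v$, and is smooth and larger than $-\min\{\eta,\gamma_v\}$ for $s>0$.
We abbreviate the indices $u_\nom$ and $u_\str$ by $\nom$ and $\str$, and set $c_0:=1/\eta+1/\gamma_\nom$.

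\begin{lemma}\label{lem:growth}
Consider an infected trajectory on an interval $[t_1,t_2]$ of length~$\Delta$.
\begin{enumerate}
\item If $Y\ge\theta>0$ on $[t_1,t_2]$ and $\kappa\le\theta/(2c_0)$, then $\Delta\le2c_0/\theta$.
\item If $S\ge s_0>0$ on $[t_1,t_2]$, then
\begin{equation}\label{eq:growth}
\int_{t_1}^{t_2}\lambda_\str(S)\,\dee t-C(1+\kappa\Delta)\le\log\frac{Y(t_2)}{Y(t_1)}\le\int_{t_1}^{t_2}\lambda_\nom(S)\,\dee t+C(1+\kappa\Delta),
\end{equation}
where $C$ depends only on $s_0$, $\eta$, and the control range.
If $u\equiv v\in\{u_\nom,u_\str\}$, both bounds hold with~$\lambda_v$.
\end{enumerate}
\end{lemma}

\begin{proof}
1) We integrate $\dot S+\dot E\le\kappa-\eta E$ and $\dot S+\dot Y\le\kappa-\gamma_\nom I$, as in Lemma~3 of~\cite{SEWRWS}.
This gives $\theta\Delta\le\int Y\le c_0(1+\kappa\Delta)\le c_0+\theta\Delta/2$.

2) Let $w:=1+\lambda_v/\eta$ and $L:=E+w(S)I$.
For $S\ge s_0$, the ratio $L/Y$ lies between two positive constants.
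By~\eqref{eq:lambda},
\[
\dot L=(\lambda_v(S)-\mu)L+\big[(\beta-\beta_v)S-(\gamma-\gamma_v)w(S)\big]I+w'(S)\dot S I .
\]
The bracket is nonnegative for $v=u_\str$, nonpositive for $v=u_\nom$, and zero for $u\equiv v$.
The last term is bounded in modulus by a constant times $|\dot S|L$.
Since $\dot S\le\kappa$, we have $|\dot S|\le2\kappa-\dot S$, and so $\int|\dot S|\le1+2\kappa\Delta$.
Integrating $\dot L/L$ yields the assertion.
\end{proof}

The next lemma gives conditions under which no input produces a higher peak than the nominal one.
It is a comparison argument of Kamke type, see~\cite{Smith}, in which states are compared at equal values of
\[
Q:=I+R=1-S-E,\qquad \dot Q=\eta E+\omega I-\kappa Q .
\]

\begin{lemma}\label{lem:comparison}
Let $x^*$ be a nominal trajectory in $\Pi$ on a closed interval $J\ni0$ with
\begin{equation}\label{eq:coop}
\dot Q^*>0,\qquad \dot R^*\ge0,\qquad \omega\dot E^*\le\beta_\nom S^*\dot Q^*\qquad\text{on }J .
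\end{equation}
Suppose that either $\kappa=0$ and $J=[0,\infty)$, or $J$ is unbounded below and $Q^*(t)\to0$ as $t\to-\infty$.
If $J$ has a largest element~$t_p$, suppose also that $\dot E^*(t_p)\le0$ and $\dot I^*(t_p)\le0$.
Then $W(x^*(0))\le\sup_J I^*$.
\end{lemma}

\begin{proof}
Write $E^*=e(Q^*)$ and $I^*=i(Q^*)$.
If $t_p$ exists, extend $e$ and $i$ as constants beyond $Q^*(t_p)$.
Both functions are locally Lipschitz.
Along any trajectory starting at $x^*(0)$, put $\xi:=E-e(Q)$ and $\zeta:=I-i(Q)$ as long as $Q$ is in their domain.

For $Q\in Q^*(J)$, evaluate starred quantities at the time $s=s(t)$ with $Q^*(s)=Q(t)$.
Then $S=S^*-\xi$ and $\dot Q=\dot Q^*+\eta\xi+\omega\zeta$.
Since $\beta\le\beta_\nom$ and $\gamma\ge\gamma_\nom$, we obtain
\begin{align*}
\dot\xi&\le-(\beta_\nom I+\eta+\mu+\eta e')\,\xi+(\beta_\nom S^*-\omega e')\,\zeta,\\
\dot\zeta&\le\eta(1-i')\,\xi-(\gamma_\nom+\mu+\omega i')\,\zeta .
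\end{align*}
Almost everywhere on $\{Q\ge Q^*(t_p)\}$, the same inequalities hold with $e'=i'=0$ and $s=t_p$, because there $S\le S^*-\xi$, $\dot E^*\le0$, and $\dot I^*\le0$.
By~\eqref{eq:coop}, the off-diagonal coefficients are nonnegative.
Gronwall's inequality for $\xi_++\zeta_+$ therefore gives $\xi\le0$ and $\zeta\le0$.

It remains to check that $Q$ stays in the domain.
It cannot leave at the lower end, since $Q(t)\ge Q(0)\mathrm e^{-\kappa t}$.
If $J$ is unbounded above, it cannot leave at the upper end, since $\dot s=\dot Q/\dot Q^*\le1$.
Hence, $I\le i(Q)\le\sup_JI^*$ for all times.
\end{proof}

\subsection{Waves and troughs}
Let $\phi(s):=s-\bar S\log s$ and $H(x):=\phi(S)+Y$ for $S>0$.
Then
\begin{equation}\label{eq:H}
\dot H=(\beta\bar S-\gamma)I+\rho\,(1-\bar S/S)-\mu Y .
\end{equation}
In particular, $\dot H\le\kappa$ for every input, and $\dot H\le0$ where $S\le\bar S$.

For $\kappa=0$, every trajectory satisfies $Y(t)\to0$, see Lemma~1 of~\cite{SEWRWS}.
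Under $u_\nom$, the function $H$ is conserved and $Y$ increases while $S>\bar S$.
Thus, the nominal trajectory from an infected state~$x$ with $S>0$ converges to $(S_\infty(x),0,0)$, where
\[
S_\infty(x)\in(0,\bar S),\qquad\phi(S_\infty(x))=H(x).
\]
Similarly, for $b\in(\bar S,1]$ we define the \emph{final size map} by $F(b)\in(0,\bar S)$ and $\phi(F(b))=\phi(b)$.
For infected~$x$, let $p(x)$ be the value of $W_\nom(x)$ at $\kappa=0$.
The functions $S_\infty$, $F$, and $p$ always refer to $\kappa=0$.

\begin{lemma}\label{lem:peak}
The function $p$ extends continuously to~$\Pi$, and the following assertions hold.
\begin{enumerate}
\item The function $P(s):=p(s,0,0)$ is nondecreasing and vanishes on $[0,\bar S]$.
Moreover, $p(x)\ge P(S)$ on~$\Pi$, and
\begin{equation}\label{eq:P}
\frac{\eta}{\eta+\gamma_\nom+\lambda_\nom(s)}\le\frac{P(s)}{\phi(s)-\phi(\bar S)}\le\frac{\eta}{\eta+\gamma_\nom}\qquad\forall\,s\in(\bar S,1].
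\end{equation}
\item If $\kappa=0$, then $W\le p$ on $\Pi$.
\end{enumerate}
\end{lemma}

\begin{proof}
1) Let $\kappa=0$ and $(\beta,\gamma)=u_\nom$.
We use the classical time change $r=\int_0^tI$, whose range is an interval $[0,r_\infty)$ with $r_\infty\le1/\gamma$.
Then $Y=y(r):=Y_0+S_0(1-\mathrm e^{-\beta r})-\gamma r$, and $j=I^2$ solves
\begin{equation}\label{eq:j}
j'=2\eta\,y(r)-2(\eta+\gamma)\sqrt{j_+},\qquad j(0)=I_0^2 .
\end{equation}
This problem has a solution on $[0,1/\gamma]$ for every $x_0\in\Pi$.
Its right-hand side is nonincreasing in~$j$.
Hence, a subsolution~$j$ with data~$y$ and a solution~$\tilde\jmath$ with data~$\tilde y$ satisfy
\[
(j-\tilde\jmath)_+(r)\le(j-\tilde\jmath)_+(0)+2\eta\int_0^r(y-\tilde y)_+ .
\]
So the solution is unique and depends continuously and monotonically on $(S_0,Y_0,I_0)$.
For infected~$x_0$, the concave function $y$ is negative beyond~$r_\infty$, whence $p(x_0)^2=\max j$.
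This formula defines the extension and gives the monotonicity statements.

Now let $x_0=(s,0,0)$.
If $s\le\bar S$, then $y\le0$ and $P(s)=0$.
Otherwise, $\max y=\phi(s)-\phi(\bar S)$.
The upper bound in~\eqref{eq:P} holds because $j'<0$ when $(\eta+\gamma)\sqrt{j_+}>\eta\max y$.
For the lower bound, put $\lambda:=\lambda_\nom(s)$ and $k:=\eta/(\eta+\gamma+\lambda)$.
By~\eqref{eq:lambda}, $y'\le\beta s-\gamma=\lambda/k$.
As long as $y\ge0$, it follows that
\[
(k^2y^2)'\le2k\lambda y=2\eta y-2(\eta+\gamma)ky .
\]
Thus, $k^2y^2$ is a subsolution of~\eqref{eq:j}, and $P(s)\ge k\max y$.

2) If $E_0>0$, Lemma~\ref{lem:comparison} applies with $J=[0,\infty)$.
By continuity, the inequality $I(t;x_0,u)\le p(x_0)$ extends to all of~$\Pi$.
\end{proof}

So $P(s)$ is the height of a wave started by a vanishing seed at the susceptible level~$s$.
Between two waves, $S$ recovers slowly while $Y$ first decays and then grows again.
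Following~\cite{JKPS}, we describe this phase by an \emph{entry--exit map}.
For $s\in[0,1)$ and $a\in[0,\bar S)$, set
\[
\Lambda_v(s):=\int_0^s\frac{\lambda_v(r)}{1-r}\,\dee r,\qquad
\Phi_v(a):=\sup\{b\in(a,1)\mid\Lambda_v(b)<\Lambda_v(a)\}.
\]
If $\gamma_v/\beta_v\ge1$, then $\Phi_v\equiv1$.
Otherwise, $\Lambda_v$ decreases up to $\gamma_v/\beta_v$ and then increases to infinity, so $\Phi_v(a)$ is the unique $b\in(\gamma_v/\beta_v,1)$ with $\Lambda_v(b)=\Lambda_v(a)$.
In both cases, $\Phi_v$ is continuous and nonincreasing.

An uncontrolled wave from the level~$b$, followed by a trough under the input~$v$, leads to the level $\Phi_v(F(b))$.
The first part of the next lemma is the SEIR analogue of Lemma~3 in~\cite{JKPS}.
The second shows that restrictions in the troughs sustain waves of one particular size.

\begin{lemma}\label{lem:fixed}
\begin{enumerate}
\item For all $b\in(\bar S,1)$, we have $\Phi_\nom(F(b))<b$.
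\item The map $\Phi_\str\circ F$ has a unique fixed point $S^\sharp\in(\bar S,1]$, and $\Phi_\str(F(b))-b$ has the sign of $S^\sharp-b$.
If $\hat S\ge1$, then $S^\sharp=1$. Otherwise, $\hat S<S^\sharp<1$.
\end{enumerate}
\end{lemma}

\begin{proof}
Assertion~2) is immediate if $\hat S\ge1$.
Let therefore $S_v:=\gamma_v/\beta_v<1$.
By~\eqref{eq:lambda},
\[
\Lambda_v'(s)=\Big(1-\frac{S_v}{s}\Big)m(s),\qquad
m(s):=\frac{\eta\beta_vs}{(1-s)(\lambda_v(s)+\eta+\gamma_v)} .
\]
Since $\lambda_v+\eta+\gamma_v$ is positive and concave on $[0,1]$, the function $m$ is strictly increasing.

Let $b\in(\bar S,1)$, $a:=F(b)$, and let $\langle\cdot\rangle$ be the mean over $[a,b]$ with respect to $\dee s/s$.
The identity $\phi(a)=\phi(b)$ says that $\langle s\rangle=\bar S$.
The numbers
\[
b-\Phi_v(a),\qquad G(b):=\Lambda_v(b)-\Lambda_v(F(b)),\qquad\langle ms\rangle-S_v\langle m\rangle
\]
have the same sign.
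Chebyshev's integral inequality gives $\langle ms\rangle>\bar S\langle m\rangle$, which proves~1).

For $v=u_\str$, we have $G<0$ on $(\bar S,\hat S]$ and $G(b)\to\infty$ as $b\to1$.
It suffices to show that $G'>0$ at every zero of~$G$.
From $F'(b)=\phi'(b)/\phi'(a)$ we get
\[
G'(b)=\phi'(b)\left[m(b)\frac{b-\hat S}{b-\bar S}-m(a)\frac{\hat S-a}{\bar S-a}\right].
\]
At a zero of $G$, we have $\langle ms\rangle=\hat S\langle m\rangle$ and, hence,
\begin{align*}
\langle m\rangle(b-\hat S)&=\langle m\cdot(b-s)\rangle>m(a)(b-\bar S),\\
\langle m\rangle(\hat S-a)&=\langle m\cdot(s-a)\rangle<m(b)(\bar S-a).
\end{align*}
The first term in the bracket thus exceeds $m(a)m(b)/\langle m\rangle$, and the second is smaller than this number.
\end{proof}

The following two lemmas connect these maps with the dynamics for small $\kappa>0$.
Neither requires a lower bound on the number of infected people.

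\begin{lemma}\label{lem:wave}
Let $b\in(\bar S,1)$ and $\delta>0$.
There exist $s_0,\theta_1,K_1>0$ with the following property.
For every $\theta>0$ there is $\kappa_0>0$ such that, for $\kappa\le\kappa_0$, every nominal trajectory from an infected state with $S_0\ge b$ reaches
\begin{enumerate}
\item a state with $Y\ge\theta_1$, within the time $K_1(1+\log(1/Y_0))$;
\item a state with $I>P(b)-\delta$;
\item a state with $s_0<S<F(b)+\delta$ and $Y<\theta$.
\end{enumerate}
\end{lemma}

\begin{proof}
Choose $b'\in(\bar S,b)$ with $P(b')>P(b)-\delta$ and $F(b')<F(b)+\delta$, and put $c:=\lambda_\nom(b')/2$.
For small $\kappa$ and as long as $S\ge b'$, estimate~\eqref{eq:growth} gives $Y(t_2)\ge\mathrm e^{c(t_2-t_1)-C}Y(t_1)$ for $t_1\le t_2$.
Since $Y\le1$, the level $S=b'$ is first reached at a time $t'\le(C+\log(1/Y_0))/c$.
Moreover,
\[
b-b'\le\beta_\nom\int_0^{t'}Y\,\dee t\le\beta_\nom\mathrm e^CY(t')/c .
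\]
This proves~1) with $\theta_1:=c(b-b')\mathrm e^{-C}/\beta_\nom$.

The state $x(t')$ lies in the compact set $\mathcal K:=\{x\in\Pi\mid S=b',\,Y\ge\theta_1\}$.
On~$\mathcal K$, we have $p\ge P(b')$ and $2s_0\le S_\infty\le F(b')$ for some $s_0>0$.
For $\kappa=0$, each nominal trajectory from $\mathcal K$ therefore satisfies the strict inequalities in~2) and~3) at finite times.
By continuous dependence and compactness, this persists for small~$\kappa$, uniformly on~$\mathcal K$.
\end{proof}

\begin{lemma}\label{lem:trough}
Let $v\in\{u_\nom,u_\str\}$ and $0<s_0\le a<\bar S<b<\Phi_v(a)$.
There exist $\theta_0,\kappa_0,K>0$ with the following property.
Let $0<\kappa\le\kappa_0$, $S_0\in[s_0,a]$, and $0<Y_0\le\theta_0$, and put
\[
\sigma(t):=1-(1-S_0)\mathrm e^{-\kappa t},\qquad t_b:=\frac1\kappa\log\frac{1-S_0}{1-b},
\]
so that $\sigma(t_b)=b$.
Then $\sigma-KY_0\le S\le\sigma$ on $[0,t_b]$ for $u\equiv v$.
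If $v=u_\nom$, this holds for every $u\in\U$.
\end{lemma}

\begin{proof}
The bound $S\le\sigma$ follows from $\dot S\le\kappa(1-S)$.
As $\lambda_v\circ\sigma$ is increasing, its mean over $[0,t]$, $t\le t_b$, is at most its mean over $[0,t_b]$, which is
\[
\frac{\Lambda_v(b)-\Lambda_v(S_0)}{\kappa t_b}\le-\frac{\Lambda_v(a)-\Lambda_v(b)}{\log(1/(1-b))}=:-2c<0 .
\]
For small $\kappa$ and as long as $S\ge s_0/2$, estimate~\eqref{eq:growth} thus gives $Y(t)\le Y_0\mathrm e^{C-ct}$.
For $\kappa\le1$, we also have
\[
\dot\sigma-\dot S=-\kappa(\sigma-S)+\beta SI+\omega Y\le(\beta_\nom+1)Y .
\]
Hence, $\sigma-S\le KY_0$ with $K:=(\beta_\nom+1)\mathrm e^C/c$.
If $K\theta_0<s_0/2$, the level $s_0/2$ is not reached on $[0,t_b]$.
\end{proof}

\section{Limits of MPC with terminal set}\label{sec:mpc}
The optimal control problem of~\cite{SEWRWS} is feasible for the horizon~$T$ if some input maintains the cap on $[0,T]$ and ends in the terminal set.
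Recursive feasibility is obtained by appending~$u_\nom$.
We first ask whether the terminal set can still be chosen in~$\M$, and then what horizon is needed if it is only required to lie in~$\N$.
The answers do not depend on the cost functional.

\subsection{Existence of a robust terminal set}
An infected state never reaches $\mathcal E$ in finite time.
If $\M=\mathcal E$, a terminal constraint inside~$\M$ is therefore infeasible for every infected initial value and every finite horizon.

Let $\kappa>0$ and $\nu:=\lambda_\nom(1)-\mu>0$.
The second condition says that the disease can invade, and it is automatic for $\mu=0$.
Then $x^\circ:=(1,0,0)$ is a hyperbolic equilibrium of the nominal system, and $\nu$ is its only unstable eigenvalue.
In the coordinates $(E,I,R)$, the corresponding eigenvector is
\[
\Big(q_0,\,1,\,\frac{\gamma_\nom}{\nu+\kappa}\Big),\qquad q_0:=\frac{\lambda_\nom(1)+\gamma_\nom}{\eta}.
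\]
Let $x^*:\mathbb R\to\Pi$ be the branch of the unstable manifold that leaves $x^\circ$ in this direction.
It is the uncontrolled outbreak in a fully susceptible population.
We denote its peak by $I^\circ:=\sup_{t}I^*(t)$.

\begin{proposition}\label{prop:exact}
Let Assumption~\ref{ass} hold, and let $\kappa>0$ and $\nu>0$.
\begin{enumerate}
\item We have $I_\crit\ge I^\circ$. If $\mu=0$, then, for every $\omega>0$,
\begin{equation}\label{eq:explicit}
I^\circ\ge\frac{\eta\,(1-\bar S+\bar S\log\bar S)}{\eta+\gamma_\nom+\lambda_\nom(1)} .
\end{equation}
\item If $\omega\le\eta$, then $I_\crit=I^\circ$, and $\M$ contains an infected state if and only if $I^\circ\le I_{\max}$.
\end{enumerate}
\end{proposition}

\begin{proof}
1) Apply $u_\str$ from an arbitrary infected state~$x$.
By~\eqref{eq:Y} and Assumption~\ref{ass}, $\dot Y\le-\gamma_{\max}(1-S)I\le-\gamma_{\max}I^2$.
The only complete orbit in $\Pi\cap\{I=0\}$ is~$x^\circ$.
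By LaSalle's principle, we can thus reach infected states $x_n\to x^\circ$.

From $x_n$, apply $u_\nom$.
In a small closed ball $B$ around $x^\circ$, the function $L=E+(1+\lambda_\nom(1)/\eta)I$ satisfies $\dot L=\nu L-\beta_\nom(1-S)I\ge\nu L/2$.
So the trajectories first reach $\partial B$ at points $z_n$, after times that tend to infinity.
A limit point $z\in\Pi\cap\partial B$ of the $z_n$ has its backward orbit in~$B$.
By the unstable manifold theorem, $z$ lies on~$x^*$, since the other branch has $I<0$.
For small~$B$, the function $I^*$ increases until $z$ is reached.
Continuous dependence on the initial value now gives $W(x)\ge I^\circ$.

For the rest of the proof we work on $x^*$, omit the stars, and write $(\beta,\gamma)=u_\nom$.
The ratio $q:=E/I$ tends to $q_0$ as $t\to-\infty$ and satisfies
\begin{equation}\label{eq:q}
\dot q=\beta S-(\eta-\gamma)q-\eta q^2 .
\end{equation}
For $S=1$, the positive zero of the right-hand side is $q_0$.
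Hence, $\dot q<0$ whenever $q>q_0$, which forces $q\le q_0$ on~$\mathbb R$.
In other words, $I\ge Y/(1+q_0)$.

Let $\mu=0$.
Then $\inf S\le\bar S$, since otherwise $Y$ would grow exponentially by~\eqref{eq:Y}.
Until $S$ reaches $\bar S$, identity~\eqref{eq:H} gives $H\ge\phi(1)$.
Therefore, $\sup Y\ge\phi(1)-\phi(\bar S)$, and~\eqref{eq:explicit} follows.

2) We verify the hypotheses of Lemma~\ref{lem:comparison}.
Near $t=-\infty$, both $\dot I$ and $\dot R$ are positive.
Let $t_p$ be the first zero of $\dot I$ and $J:=(-\infty,t_p]$.
If there is no zero, let $t_p:=\infty$ and $J:=\mathbb R$.
We may assume $t_p>0$.
From $\ddot R=\gamma\dot I-\kappa\dot R$ we get $\dot R>0$, and so $\dot Q>0$, on~$J$.
If $t_p$ is finite, then $\eta\dot E(t_p)=\ddot I(t_p)\le0$.

We claim that $\dot q\le0$ on~$J$.
At a zero of $\dot q$ before $t_p$, we have $\dot E=q\dot I>0$.
Hence, $\dot S=-\dot E-\dot Q<0$, and $\ddot q=\beta\dot S<0$ by~\eqref{eq:q}.
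So $\dot q(t_1)>0$ for some $t_1<t_p$ would imply $\dot q>0$ on $(-\infty,t_1]$, and thus $q(t_1)>q_0$, which is impossible.

The last condition in~\eqref{eq:coop} is trivial where $\dot E\le0$.
Where $\dot E>0$, we have $\eta q<\beta S$, and the claim gives
\[
\omega\dot E\le\eta\dot E\le\eta q\dot I\le\beta S\dot Q .
\]
Lemma~\ref{lem:comparison} yields $W(x^*(0))\le I^\circ$.
Together with~1), this shows that the infimum $I_\crit$ equals $I^\circ$ and is attained.
\end{proof}

Without Assumption~\ref{ass}, the disease may return in spite of the strictest measures.
The worst case is then built up over many waves, by imposing restrictions in the troughs and lifting them during the waves.
The next result shows that, as $\kappa\to0$, no input does more harm than this.

\begin{proposition}\label{prop:limit}
Let $z\in\Pi$ be infected, with susceptible fraction $S_z>0$.
As $x\to z$ and $\kappa\to0$,
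\begin{align}
W(x)&\to\max\big\{p(z),\ P(\Phi_\str(S_\infty(z))),\ P(S^\sharp)\big\},\label{eq:W}\\
W_\nom(x)&\to\max\big\{p(z),\ P(\Phi_\nom(S_\infty(z)))\big\}.\label{eq:Wnom}
\end{align}
Moreover,
\[
\lim_{\kappa\to0}I_\crit=P(S^\sharp)>0 .
\]
\end{proposition}

\begin{proof}
We treat both limits together.
For~\eqref{eq:W}, let $v:=u_\str$ and $b_v:=S^\sharp$, and admit all inputs.
For~\eqref{eq:Wnom}, let $v:=u_\nom$ and $b_v:=\bar S$, and admit only~$u_\nom$.

\emph{Step 1: a bound on $S$ limits the waves.}
Let $b\in(\bar S,1]$ and $\delta>0$.
We claim that, for $(x,\kappa)$ close to $(z,0)$ and every input,
\begin{equation}\label{eq:step1}
I\le\max\{p(z),P(b)\}+\delta,\qquad H\le\max\{H(z),\phi(b)\}+\delta
\end{equation}
on every interval $[0,t']$ on which $S\le b$.

Fix $\theta\in(0,\delta/2)$, smaller than the value of $Y$ at~$z$, such that $p\le P(b)+\delta/2$ on $\{S\le b,\,Y\le\theta\}$.
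Suppose first that $Y(t)>\theta$, and let $t_0$ be the left end of the maximal interval around~$t$ on which $Y>\theta$.
Either $t_0=0$, or $Y(t_0)=\theta$ and $S(t_0)\in[\bar S,b]$, because $Y$ cannot increase where $S<\bar S$.
By Lemma~\ref{lem:growth}, $t-t_0\le2c_0/\theta$.
Lemma~\ref{lem:peak}, continuous dependence, and~\eqref{eq:H} give
\[
I(t)\le p(x(t_0))+O(\kappa),\qquad H(x(t))\le H(x(t_0))+O(\kappa),
\]
uniformly in the input and in~$t$.
This proves~\eqref{eq:step1} at such times.

If $Y(t)\le\theta$, the bound on $I$ is clear, and so is the bound on $H$ if $S(t)\ge\bar S$.
The bound on $H$ thus holds at $t=0$ and whenever $S\ge\bar S$.
It extends to the remaining times since $\dot H\le0$ where $S\le\bar S$.

\emph{Step 2: the troughs preserve the bound on $S$.}
Put $b^*:=\max\{S_z,\,b_v,\,\Phi_v(S_\infty(z))\}$.
Since $P(S_z)\le p(z)$, the asserted limit equals $\max\{p(z),P(b^*)\}$.
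If $b^*=1$, Step~1 with $b=1$ gives the upper bound.
Otherwise, it suffices to show that, for each $b\in(b^*,1)$ and $(x,\kappa)$ close to $(z,0)$, no admitted input leads to $S=b$.

By Lemma~\ref{lem:fixed}, $a^*:=\min\{S_\infty(z),F(b)\}$ satisfies $\Phi_v(a^*)<b$.
Choose $a\in(0,a^*)$ and $b'$ with $\max\{\Phi_v(a),S_z\}<b'<b$.
Then $\lambda_v(b')>0$, and $\Lambda_v\le\Lambda_v(b')$ on $[a,b']$.
Suppose that $S$ first reaches $b$ at a time~$t_2$.
Step~1 with $\delta<\phi(a)-\phi(a^*)$ shows that $S>a$ on $[0,t_2]$.

Let $t_1<t_2$ be the last time with $S=b'$.
Since $\dot S\le\kappa$, we have $t_2-t_1\ge(b-b')/\kappa$.
The lower bound in~\eqref{eq:growth} holds with $\lambda_v$ for all admitted inputs.
As $Y(t_2)\le1$, it yields
\begin{equation}\label{eq:tiny}
Y(t_1)\le\mathrm e^{-c/\kappa}<\kappa^2
\end{equation}
for small $\kappa$, with $c>0$ independent of $x$, $\kappa$, and the input.

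Let $t_0<t_1$ be the last time with $Y=\kappa^2$.
It exists because $Y(0)>\kappa^2$.
On $[t_0,t_1]$, we have $1-S\ge1-b$ and $Y\le\kappa^2$, so that $\dot S=\kappa(1-S)(1+O(\kappa))>0$.
Hence, $S(t_0)\in[a,b']$, $t_1-t_0=O(1/\kappa)$, and
\[
\int_{t_0}^{t_1}\lambda_v(S)\,\dee t=\frac{\Lambda_v(b')-\Lambda_v(S(t_0))}{\kappa}+O(1).
\]
The fraction is nonnegative.
By~\eqref{eq:growth}, $Y(t_1)$ is therefore at least a positive constant times $\kappa^2$.
This contradicts~\eqref{eq:tiny} for small~$\kappa$.

\emph{Step 3: the first two waves.}
The lower bound $p(z)$ follows from continuous dependence.
Let $\bar S<b'<b<\Phi_v(S_\infty(z))$, and choose $a\in(S_\infty(z),\bar S)$ with $b<\Phi_v(a)$.
Take $\theta_0$ and $K$ from Lemma~\ref{lem:trough} with $s_0:=S_\infty(z)/2$.
For $(x,\kappa)$ close to $(z,0)$, the nominal input leads in a fixed time to a state with
\begin{equation}\label{eq:entry}
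S\in[s_0,a],\qquad Y\le\min\{\theta_0,(b-b')/K\}.
\end{equation}
From there, the input $v$ leads to $S\ge b'$.
By Lemma~\ref{lem:wave}, the nominal input then produces a peak of at least $P(b')-o(1)$.
Letting $b'\uparrow\Phi_v(S_\infty(z))$ gives the second lower bound and completes the proof of~\eqref{eq:Wnom}.

\emph{Step 4: repeated waves.}
Call a level $d\in(\bar S,1)$ \emph{reachable} if there is $\kappa_0>0$ such that, for $0<\kappa\le\kappa_0$, every infected state can be steered to $S\ge d$.

Every level $d<\min\{\hat S,1\}$ is reachable.
Indeed, suppose that $S<d$ for all times under~$u_\str$.
Then $\dot Y\le-(\gamma_{\max}-\beta_{\min}d)I$, so $I$ is integrable, and so is $E$ by~\eqref{eq:model}.
Now $\dot S\ge\kappa(1-d)-(\beta_{\min}+\omega)Y$ gives $S\to\infty$, which is absurd.

If $d$ is reachable, so is every $b'\in(\bar S,\Phi_\str(F(d)))$.
To see this, choose $b>b'$ and $a\in(F(d),\bar S)$ with $b<\Phi_\str(a)$.
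Take $s_0$ from Lemma~\ref{lem:wave}, applied to the level $d$ with $\delta=a-F(d)$, and then $\theta_0$ and $K$ from Lemma~\ref{lem:trough}.
For small~$\kappa$, the nominal input leads from any infected state with $S\ge d$ to~\eqref{eq:entry}, and $u_\str$ leads on to $S\ge b'$.

By continuity, the supremum $d^*$ of the reachable levels satisfies $\Phi_\str(F(d^*))\le d^*$.
Lemma~\ref{lem:fixed} gives $d^*\ge S^\sharp$.
Applying Lemma~\ref{lem:wave} once more, we obtain $\liminf_{\kappa\to0}I_\crit\ge P(S^\sharp)$, which also completes the proof of~\eqref{eq:W}.

Finally, $P(S^\sharp)>0$ by~\eqref{eq:P}.
For infected $z$ close to $(\bar S,0,0)$, we have $p(z)\le P(S^\sharp)$ and $S_\infty(z)\ge F(S^\sharp)$.
The limit in~\eqref{eq:W} is then $P(S^\sharp)$, so $\limsup_{\kappa\to0}I_\crit\le P(S^\sharp)$.
\end{proof}

\begin{remark}
The obstruction cannot be read off from the equilibria.
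By~\eqref{eq:Y}, every equilibrium under a constant input has $I\le\kappa/\gamma_\nom$, which tends to zero with~$\kappa$.
\end{remark}

\subsection{Initial feasibility}
A terminal set allows the restrictions to be lifted for good exactly if it is contained in~$\N$.
The set $\N$ is itself positively invariant under $u_\nom$.
The infimum of the feasible horizons over all such terminal sets is therefore
\[
T^\star(x_0):=\inf\big\{T\ge0\ \big|\ \exists\,u\in\U:\ u=u_\nom\text{ on }[T,\infty),\ I(t;x_0,u)\le I_{\max}\ \forall\,t\ge0\big\}.
\]
Our last result shows that too much immunity makes this horizon long.
It causes a deep trough and then a large second wave, and the horizon has to extend to that wave.

\begin{proposition}\label{prop:horizon}
Let Assumption~\ref{ass} hold, and fix an infected state $x_0$ with $S_0>0$.
Suppose that, for $\kappa=0$, the trajectory from $x_0$ under $u_\str$ satisfies $\sup_tI(t)<I_{\max}$, and let $(a,0,0)$ be its limit.
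\begin{enumerate}
\item If $a\ge\bar S$, or if $a<\bar S$ and $P(\Phi_\nom(a))<I_{\max}$, then $T^\star(x_0)$ stays bounded as $\kappa\to0$.
\item If $a<\bar S$ and $P(\Phi_\nom(a))>I_{\max}$, then
\[
\lim_{\kappa\to0}\kappa\,T^\star(x_0)=\tau:=\log\frac{1-a}{1-\Phi_\nom(a)}>0 .
\]
\end{enumerate}
\end{proposition}

\begin{proof}
We write $\Phi$ and $\Lambda$ for $\Phi_\nom$ and $\Lambda_\nom$.
Let $\hat\phi(s):=s-\hat S\log s$, which is strictly decreasing on $(0,1]$.
The function $\hat H:=\hat\phi(S)+Y$ satisfies~\eqref{eq:H} with $\hat S$ in place of~$\bar S$.
In particular, $a>0$ and $\hat\phi(a)=\hat H(x_0)$.

\emph{Reaching $\N$.}
Let $\theta\in(0,\min\{Y_0,I_{\max}\})$ and $\Sigma:=\{x\in\Pi\mid S=\bar S,\,Y=\theta\}$.
As $\theta\to0$, the limit in~\eqref{eq:Wnom} tends to zero uniformly in $z\in\Sigma$.
Hence, for each sufficiently small~$\theta$, a fixed neighbourhood of the compact set $\Sigma$ lies in $\N$ for all small~$\kappa$.

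Consider a state with $Y=\theta$ and $S\ge\bar S$.
For $\kappa=0$, we choose $u$ with $\gamma/\beta=S$, as in the proof of Lemma~4 in~\cite{SEWRWS}.
This is possible by Assumption~\ref{ass}.
It keeps $Y=\theta$ and, by Lemma~\ref{lem:growth}, leads to $\Sigma$ within the time $2c_0/\theta$.
By continuous dependence, the same open-loop input maintains the cap and leads to $\N$ for small $\kappa>0$, uniformly in the starting state.

1) Let $z(t)$ be the trajectory from $x_0$ under $u_\str$ for $\kappa=0$.
If $a\ge\bar S$, it passes through a state with $Y=\theta$ and $S\ge\bar S$, and we continue to $\Sigma$ as above.
If $a<\bar S$, then $p(z(t))\to0$ and $S_\infty(z(t))\to a$, so the limit in~\eqref{eq:Wnom} at $z(t)$ is below $I_{\max}$ for some finite~$t$.
In both cases, one input on a fixed interval maintains the cap and leads to $\N$ for all small~$\kappa$.

2) \emph{Lower bound.}
Choose $\bar S<b'<b<\Phi(a)$ with $P(b')>I_{\max}$, and $a'\in(a,\bar S)$ with $b<\Phi(a')$.
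Put $s_0:=\min\{a,S_\infty(x_0)\}/2$, and take $\theta_0$ and $K$ from Lemma~\ref{lem:trough} for $v=u_\nom$ and $s_0$, $a'$,~$b$.
Fix
\[
0<\vartheta<\min\big\{\theta_0,\ (b-b')/K,\ \hat\phi(a)-\hat\phi(a')\big\}.
\]
Let $u\in\U$ be arbitrary.
All following estimates are uniform in~$u$.

The first time $t_0$ with $Y\le\vartheta$ is at most $2c_0/\vartheta$.
Since $\dot H\le\kappa$, we have $S\ge s_0$ on $[0,t_0]$ for small~$\kappa$.
As $\beta\hat S\ge\gamma$, the function $\hat H$ decreases by at most $O(\kappa)$ on this interval.
Thus, $\hat\phi(S(t_0))\ge\hat\phi(a)-\vartheta-O(\kappa)$, and so $S(t_0)\le a'$.
Lemma~\ref{lem:trough} now provides a time
\[
t_1\ge\frac1\kappa\log\frac{1-a'}{1-b}\qquad\text{with}\qquad S(t_1)\ge b'.
\]
If $u=u_\nom$ on $[t_1,\infty)$, the cap is violated by Lemma~\ref{lem:wave}.
Hence, $\kappa T^\star(x_0)\ge\log\frac{1-a'}{1-b}$ for small~$\kappa$.
Letting $a'\downarrow a$ and then $b\uparrow\Phi(a)$ gives $\liminf\kappa T^\star(x_0)\ge\tau$.

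\emph{Upper bound.}
Fix $b_0\in(\bar S,\Phi(a))$, take $\theta_1$ and $K_1$ from Lemma~\ref{lem:wave} for the level~$b_0$ and $\delta=1$, and choose the number $\theta$ above with $\theta\le\theta_1$.
Given $\varepsilon>0$, choose $b\in(b_0,\Phi(a))$ with $\Lambda(b)>\Lambda(a)-\varepsilon/2$, and $a'\in(a,\bar S)$ with $b<\Phi(a')$.

Let $\vartheta\in(0,\theta)$ be small.
We apply $u_\str$ up to a fixed time $t_0$ at which $Y\le\vartheta$ and $|S-a|\le\vartheta$ for all small~$\kappa$.
The cap is maintained up to~$t_0$, and $Y(t_0)$ is bounded away from zero as $\kappa\to0$.
We then apply~$u_\nom$ and put
\[
t_1:=t_0+\frac1\kappa\log\frac{1-S(t_0)}{1-b}.
\]
Lemma~\ref{lem:trough} for $a/2$, $a'$, $b$ and the lower bound in~\eqref{eq:growth} give
\[
S(t_1)\ge b-K\vartheta,\qquad \kappa\log Y(t_1)\ge\Lambda(b)-\Lambda(a)-K'\vartheta-o(1),
\]
with $K$ and $K'$ independent of $\vartheta$ and~$\kappa$.
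For small $\vartheta$ and then small $\kappa$, we thus have $S(t_1)\ge b_0$, $Y(t_1)\ge\mathrm e^{-\varepsilon/\kappa}$, and $\kappa t_1\le\tau$.

By Lemma~\ref{lem:wave}, the first time after $t_0$ with $Y=\theta$ is at most $t_1+K_1(1+\varepsilon/\kappa)$.
Until then, $I\le\theta<I_{\max}$.
At that time, $S\ge\bar S$, since $Y$ cannot increase where $S<\bar S$.
We can therefore reach $\N$ within a further time $2c_0/\theta$.
Hence, $\limsup\kappa T^\star(x_0)\le\tau+K_1\varepsilon$, and $K_1$ does not depend on~$\varepsilon$.
\end{proof}

\begin{remark}
Since $a\le S_0$, the second case occurs for all sufficiently small positive $S_0$ and $Y_0$ as soon as $I_{\max}<P(\Phi_\nom(0))$.
These states lie in the terminal set $\mathbb X_f$ of~\cite{SEWRWS}, so $T^\star(x_0)=0$ for $\kappa=0$.
If $I_{\max}>P(\Phi_\nom(0))$, only the first case occurs.
\end{remark}

\section{Numerical case study}\label{sec:numerics}
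We evaluate the results for the parameters of~\cite{SEWRWS}, namely $\beta_\nom=0.44$, $\gamma_\nom=1/6.5$, $\eta=1/4.6$, $\beta_{\min}=0.22$, $\gamma_{\max}=0.5$, and $I_{\max}=0.05$.
No simulation is involved.
The numbers are rounded values of~\eqref{eq:P}, \eqref{eq:explicit}, and
\[
\Lambda_v(s)=-2\lambda_v(s)-\lambda_1\log(\lambda_1-\lambda_v(s))-\lambda_2\log(\lambda_v(s)-\lambda_2)+\mathrm{const},
\]
where $\lambda_1>\lambda_2$ are the roots of~\eqref{eq:lambda} at $s=1$.

We have $\bar S\approx0.350$ and $\lambda_\nom(1)\approx0.125$.
For $\mu=0$ and every $\omega>0$, Proposition~\ref{prop:exact} gives $I_\crit>0.123$, and hence $\M=\mathcal E$.
For comparison, the endemic value of $I$ is about $0.011$ if immunity lasts one year.

Much weaker measures have the same effect for small~$\kappa$.
Suppose that there is no quarantine and that contacts can be reduced by only a quarter, i.e., $\gamma_{\max}=\gamma_\nom$ and $\beta_{\min}=0.33$.
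Then $F(0.7)\approx0.142$ and $\Lambda_\str(0.7)-\Lambda_\str(F(0.7))\approx-0.0025$.
Thus, $S^\sharp>0.7$ and $P(S^\sharp)>0.052>I_{\max}$.

We return to the original control range.
Here, $\Phi_\nom(0)\approx0.649$ and $0.041<P(\Phi_\nom(0))<0.049$.
For $I_{\max}=0.05$, replacing the terminal set by $\N$ therefore keeps the horizon bounded for each initial value covered by Proposition~\ref{prop:horizon}.
This fails for $I_{\max}=0.02$.
The state $x_0=(0.05,0.01,0.01)$ then lies in $\mathbb X_f$ and has $\Phi_\nom(a)\approx0.609$, $P(\Phi_\nom(a))>0.033$, and $\tau\approx0.89$.
For $\mu=0$, the least horizon is asymptotically $89\%$ of the mean duration of immunity.

\section{Conclusions}
In this paper, we showed that terminal sets inside the MRPI do not tolerate even arbitrarily slow reinfection or births, unless the cap is above a positive threshold.
We found the limit of this threshold for every nontrivial control range, and its exact value under the hypotheses of Proposition~\ref{prop:exact}.
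Under Assumption~\ref{ass}, nominally safe terminal sets remain available, but for small caps they can require a horizon of order~$1/\kappa$.
Terminal sets that rely on continued intervention are not subject to these bounds.

Our constructions pass through very small infection levels, so the results concern the deterministic model and disregard extinction in finite populations.
We have not determined the exact critical cap for fixed $\kappa$ when $\beta_{\min}>\gamma_{\max}$ or $\omega>\eta$, nor the horizon in the borderline case $P(\Phi_\nom(a))=I_{\max}$.

\begin{thebibliography}{99}

\bibitem{AFG}
F.~Avram, L.~Freddi, and D.~Goreac.
Optimal control of a SIR epidemic with ICU constraints and target objectives.
arXiv:2108.10589, 2021.

\bibitem{AFGLL}
F.~Avram, L.~Freddi, D.~Goreac, J.~Li, and J.~Li.
Controlled compartmental models with time-varying population: normalization, viability and comparison.
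\emph{J. Optim. Theory Appl.}, 2023.

\bibitem{DPLE}
J.~Dushoff, J.~B. Plotkin, S.~A. Levin, and D.~J.~D. Earn.
Dynamical resonance can account for seasonality of influenza epidemics.
\emph{Proc. Natl. Acad. Sci. USA}, 101, 2004.

\bibitem{EALS}
W.~Esterhuizen, T.~Aschenbruck, J.~L\'evine, and S.~Streif.
Maintaining hard infection caps in epidemics via the theory of barriers.
arXiv:2003.10362, 2020.

\bibitem{ELS}
W.~Esterhuizen, J.~L\'evine, and S.~Streif.
Epidemic management with admissible and robust invariant sets.
\emph{PLoS ONE}, 16, 2021.

\bibitem{ESSW}
W.~Esterhuizen, P.~Sauerteig, S.~Streif, and K.~Worthmann.
MPC without terminal ingredients tailored to the SEIR compartmental epidemic model.
\emph{Systems Control Lett.}, 2024.

\bibitem{GHH}
P.~Godara, S.~Herminghaus, and K.~M. Heidemann.
A control theory approach to optimal pandemic mitigation.
arXiv:2009.02513, 2020.

\bibitem{HOL}
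B.~Hollingsworth, K.~W. Okamoto, and A.~L. Lloyd.
After the honeymoon, the divorce: unexpected outcomes of disease control measures against endemic infections.
bioRxiv 608653, 2019.

\bibitem{JKPS}
H.~Jard\'on-Kojakhmetov, C.~Kuehn, A.~Pugliese, and M.~Sensi.
A geometric analysis of the SIR, SIRS and SIRWS epidemiological models.
arXiv:2002.00354, 2020.

\bibitem{SEWRWS}
P.~Sauerteig, W.~Esterhuizen, M.~Wilson, T.~K.~S. Ritschel, K.~Worthmann, and S.~Streif.
Model predictive control tailored to epidemic models.
arXiv:2111.06688, 2021.

\bibitem{Smith}
H.~L. Smith.
\emph{Monotone Dynamical Systems}.
American Mathematical Society, 1995.

\end{thebibliography}
\end{document}
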